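# The Critical Depth for Layer-wise Hessian Outliers in Random ReLU Networks on Noisy Data Is the Cube Root of the Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Layer-wise Hessians of neural networks usually have a few eigenvalues far above the rest. We determine how deep a randomly initialized network can be before this structure is lost. We study population cross-entropy Hessians of bias-free Gaussian ReLU networks with width $n$, depth $L\le n^{1-\alpha}$ for a fixed $\alpha>0$, and a fixed number $c$ of classes. Each input is an arbitrarily distributed center of fixed length plus high-dimensional noise of fixed relative size.

If $L=o(n^{1/3})$, the output Hessian of every hidden layer is asymptotically of low rank. If $L=\Omega(n^{1/3})$, then in each fixed layer, order $n$ eigenvalues are within a constant factor of the largest. The weight Hessians behave in the same way (in the first layer, provided the inputs share a common direction).

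For data with one center, below the threshold, we prove that there are exactly $c-1$ outliers and that the decoupling conjecture of Wu et al. holds. We also give a closed form for the top eigenspace, which corrects theirs. With centered inputs and activations, the threshold for the output Hessian falls to $\log_2 n$.

## 1 Introduction

The Hessian of a $c$-class classifier tends to have about $c$ large eigenvalues (Sagun et al., 2017; Papyan, 2019). Wu, Zhu, Wu, Wang and Ge (2020) studied this one layer at a time. Their *decoupling conjecture* approximates a layer's Hessian by the Kronecker product of an output Hessian and an input auto-correlation matrix. For a random network with one hidden layer, they derived $c-1$ outliers. For deeper networks, they proposed that the outliers persist and that their eigenspace can be read off from the product of the later weight matrices.

One of their aims was to predict how the Hessian responds to a change of architecture. The most basic such change is to add layers, so we ask:

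<p align="center"><em>Up to what depth does every layer have Hessian outliers, and what is their eigenspace?</em></p>

A limit taken at fixed depth cannot answer this. A natural guess is that nothing changes until the depth is comparable to the width, since $L/n$ governs the fluctuations of a random network (Hanin & Nica, 2020). We show that at initialization the structure breaks much earlier, at $L\asymp n^{1/3}$.

### 1.1 Outline

**Mean gates:** In Section 3 we run one extra forward pass, starting from the center of the data, to estimate how often each neuron fires. Replacing each ReLU gate by this estimate gives a Jacobian that does not depend on the input noise.

**The critical depth:** In Section 4 we prove that this Jacobian determines the top of the spectrum in every hidden layer when $L^3/n\to0$. When $L^3/n$ stays away from zero, each fixed layer has order $n$ comparable top eigenvalues. There is no logarithmic gap between the two cases, and the threshold does not depend on the distribution of the centers. These results concern population Hessians at Gaussian initialization, with fixed $c$, noisy inputs and $L\le n^{1-\alpha}$.

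**The top eigenspace:** For one center and $L^3/n\to0$, we identify the top eigenspace and prove the decoupling conjecture. The product-of-weights formula is not correct at initialization. Its limiting overlap with the true eigenspace is about $0.83$ in the model of Wu et al., and it decays exponentially with the distance to the output.

**Centering:** In Section 5 we center the inputs and activations. The product formula becomes correct, but all output Hessians have outliers only while $2^L=o(n)$.

### 1.2 Related Works

**Explanations of the outliers:** Papyan (2019) attributes the outliers to means of logit gradients. Fort & Ganguli (2019) model these gradients as a mean plus independent noise. We use the same picture, but compute the mean and bound the remainder for an actual network. The Kronecker factorization itself goes back to Heskes (2000) and Martens & Grosse (2015).

**Theory for Hessian spectra:** Karakida et al. (2019) and Fan & Wang (2020) study Fisher and tangent kernel spectra at fixed depth. Ben Arous et al. (2024) and Dong et al. (2025) treat networks with at most one hidden layer. Deng et al. (2026) study the effect of depth in linear networks, and Arjevani (2026) relates Hessian spectra to symmetry. We know of no earlier depth–width threshold for Hessian outliers in a nonlinear network.

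**Deep random networks:** Balduzzi et al. (2017) observed that gradients at different inputs decorrelate with depth. The large-depth behavior of the ReLU kernel of Cho & Saul (2009), which supplies our exponent 3, is known (Hayou et al., 2019; Wang et al., 2021). Buchanan et al. (2021) prove concentration of angles and backward correlations at growing depth.

Such entrywise estimates do not locate our threshold. In the first layer, the kernel entries have size $L^{-3}$ and the entrywise error bound is $n^{-1/2}$, so they give outliers only for $L\ll n^{1/6}$. We need an operator norm bound at scale $1/n$.

**Tools:** We use Gaussian conditioning as in Bolthausen (2014) and Yang (2020). We also use the block-wise net argument of Allen-Zhu et al. (2019), and propagation of means through rectifiers as in Frey & Hinton (1999).

## 2 Preliminaries and Notations

**Basic Notations:** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\lambda_j$ for the $j$-th largest eigenvalue. The standard normal density and distribution function are $\varphi$ and $\Phi$. The symbol $\mathbb E$ averages over the data with the weights fixed. Limits are taken as $n\to\infty$, and $O_P,o_P$ refer to the random weights. We write $Y\asymp_P a$ if $Y/a$ and $a/Y$ are both $O_P(1)$.

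**Neural Networks:** The network has $L$ hidden layers of width $n$:
$$z_k=W_kx_{k-1},\qquad x_k=\sqrt2\,(z_k)_+\quad(1\le k\le L),\qquad f=\tau\sqrt n\,W_{L+1}x_L\in\mathbb R^c .$$
All weights are independent $\mathcal N(0,1/n)$, and $0<\tau\le2$. We fix $c\ge2$ and $\alpha\in(0,1)$, and assume $L\le n^{1-\alpha}$ throughout.

Moving positive constants between layers only multiplies each layer-wise Hessian by a scalar. So this model covers He initialization, and it covers the model of Wu et al. with $L=1$, $\tau=1/2$.

**Data:** Fix $\rho_0\in(0,1)$. An input is
$$x_0=\sqrt{\rho_0}\,u_0+\sqrt{1-\rho_0}\,\xi\in\mathbb R^d .$$
The *center* $u_0$ has an arbitrary distribution on the unit sphere, which may depend on $n$. Given $u_0$, two independent copies $\xi,\xi'$ of the noise must satisfy
$$|\xi|^2-1,\quad\langle\xi,u_0\rangle,\quad\langle\xi,\xi'\rangle\quad\text{have }L^q\text{ norm at most }C_qn^{-1/2}\text{ for every }q. \tag{1}$$

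One example is any normalized dataset with added $\mathcal N(0,I/d)$ noise, where $d\ge n$. Another is the rectified Gaussian input of Wu et al., scaled by $\sqrt{2/d}$, with $d\ge n$. It has the single center $\mathbf 1/\sqrt d$, and $\rho_0=1/\pi$.

The inputs have a *common direction* if $\Pr(\langle x_0,v_*\rangle\ge c_0)\to1$ for some deterministic unit vector $v_*$ and constant $c_0>0$. This is automatic for a single center.

**Hessians:** Let $D_k=\sqrt2\,\mathrm{diag}(\mathbb 1[z_k>0])$, and for $1\le p\le L$ let
$$G_p=W_{L+1}D_LW_L\cdots W_{p+1}D_p .$$
Let $A=\mathrm{diag}(\pi_f)-\pi_f\pi_f^\top$, where $\pi_f=\mathrm{softmax}(f)$. As in Wu et al., we average the per-example Hessians of the cross-entropy loss. Dropping the factor $\tau^2n$, the *output Hessian* and the *weight Hessian* of layer $p$ are
$$M_p=\mathbb E[G_p^\top AG_p],\qquad H_p=\mathbb E[G_p^\top AG_p\otimes x_{p-1}x_{p-1}^\top].$$
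The decoupling conjecture compares $H_p$ with $M_p\otimes X_p$, where $X_p=\mathbb E[x_{p-1}x_{p-1}^\top]$.

**Definition 2.1 (Overlap).** Two $k$-dimensional subspaces with orthonormal bases $U,V$ have overlap $\|U^\top V\|_F^2/k$.

**Definition 2.2 (Data seminorm).** For a matrix-valued function $F$ of the data, $\|F\|_{\mathcal D}=\|\mathbb E[F^\top F]\|^{1/2}$. For a column vector, $\|y\|_{\mathcal D}=\|\mathbb E[yy^\top]\|^{1/2}$.

## 3 Mean Gates and Implications on the Structure of Hessian

Let $\zeta,\zeta'$ be standard Gaussians with correlation $r=\cos\theta$. Then
$$2\,\mathsf E[\zeta_+\zeta'_+]=\kappa(r):=\frac{\sin\theta+(\pi-\theta)\cos\theta}{\pi},\qquad 2\Pr(\zeta>0,\zeta'>0)=\kappa'(r)=1-\frac\theta\pi .$$
Define
$$\rho_k=\kappa(\rho_{k-1}),\qquad\gamma_k=\kappa'(\rho_{k-1}),\qquad s_k=\sqrt{\frac{1-\rho_{k-1}}{\rho_{k-1}}},\qquad\beta_p=\prod_{k=p}^L\gamma_k .$$
Lemma A.2 shows that $s_k\asymp1/k$ and $\beta_p\asymp(p/L)^3$.

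**Definition 3.1 (Mean pass).** Starting from a center $u_0$, set
$$m_k=\sqrt n\,W_ku_{k-1},\qquad u_k=\frac{\psi_k(m_k)}{|\psi_k(m_k)|},\qquad\bar D_k=\sqrt2\,\mathrm{diag}\,\Phi(m_k/s_k),$$
where $\psi_k(m)=\sqrt{2\rho_{k-1}}\,\big(m\Phi(m/s_k)+s_k\varphi(m/s_k)\big)$ acts entrywise. The *mean Jacobian* is
$$\bar G_p=W_{L+1}\bar D_LW_L\cdots W_{p+1}\bar D_p .$$

Here $\psi_k(m)$ and $\sqrt2\,\Phi(m/s_k)$ are the expected activation and gate at $\sqrt{\rho_{k-1}}\,m+\sqrt{1-\rho_{k-1}}\,\zeta$, for a standard Gaussian $\zeta$. Only neurons with $|m_{k,i}|\lesssim s_k$ are *undecided*. They make up a fraction of order $1/k$ of layer $k$.

The following heuristic suggests the threshold. A row of $G_p$ has squared length about $1$, while a row of $\bar G_p$ has squared length about $\beta_p$. In the first layer of a deep network, almost all of the gradient is therefore noise. It lives in $\mathbb R^n$, so it contributes an eigenvalue of order at least $1/n$. The mean can stand out only if $n\beta_1\to\infty$. The difficulty is to prove that the noise is spread almost as evenly as the dimension permits.

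## 4 Hessian Structure for Deep ReLU Neural Networks

Throughout this section, $\varepsilon=L^3/n$.

**Theorem 4.1 (Critical depth).** In the setting of Section 2, let $B$ be $M_p$ or $H_p$. If $B=H_1$, assume that the inputs have a common direction.

(a) Suppose $\varepsilon\to0$, and let $p=p(n)$ be any hidden layer. Then
$$\lambda_1(B)\asymp_P(p/L)^3,\qquad\lambda_{c-1}(B)\asymp_P(p/L)^3,\qquad\frac{\lambda_j(B)}{\lambda_1(B)}\le O_P(1)\Big(\frac1j+\sqrt\varepsilon\Big)$$
uniformly in $j$. If there are at most $K$ centers, then $\lambda_{K(c-1)+1}(B)/\lambda_1(B)=O_P(\sqrt\varepsilon)$.

(b) Suppose $\liminf\varepsilon>0$, and let $p$ be fixed. Then $\lambda_1(B)\asymp_P1/n$. For every $\eta>0$ there is $\delta>0$ such that
$$\liminf_{n\to\infty}\Pr\big(\lambda_{\lceil\delta n\rceil}(B)\ge\delta\lambda_1(B)\big)\ge1-\eta .$$

For one center we can describe the outliers fully. Let $S_p=W_{L+1}\cdots W_{p+1}$, and let $\mathbf 1^\perp\subset\mathbb R^c$ be the space of vectors with sum zero.

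**Theorem 4.2 (Top eigenspace).** In the setting of Section 2, suppose there is a single center and $\varepsilon\to0$. Let $p=p(n)$ be any hidden layer.

(a) Both $M_p$ and $H_p$ have $\lambda_c/\lambda_{c-1}=O_P(\sqrt\varepsilon)$. Their top $c-1$ eigenspaces have overlap $1-o_P(1)$ with $\bar G_p^\top\mathbf 1^\perp$ and $(\bar G_p^\top\mathbf 1^\perp)\otimes u_{p-1}$, respectively.

(b) The decoupling conjecture holds: $\|H_p-M_p\otimes X_p\|/\|H_p\|=O_P(\varepsilon^{1/4})$.

(c) The overlap of the top $c-1$ eigenspace of $M_p$ with $S_p^\top\mathbf 1^\perp$ is $\prod_{k=p}^L(2\gamma_k)^{-1}+o_P(1)$.

Combining the two theorems along subsequences gives the following statement for one center. **The first-layer eigengap $\lambda_{c-1}/\lambda_c$ tends to infinity in probability if and only if $L=o(n^{1/3})$.**

**Remark.** For $L=1$ and $\rho_0=1/\pi$, the limit in (c) is $(1+\frac2\pi\arcsin\frac1\pi)^{-1}\approx0.83$. The closed form in Theorem 4.2 of Wu et al. would make it $1$. Their proof uses the claim that row sums of a weight matrix tend to zero (their Lemma B.1). These sums are standard normal, so different neurons fire at different rates. Their conclusions on the eigengap and on decoupling are correct, by (a) and (b).

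Decoupling can survive after the outliers have gone.

**Proposition 4.3.** For rectified Gaussian inputs with $d/n\to\infty$, the relation $\|H_1-M_1\otimes X_1\|=o_P(\|H_1\|)$ also holds when $\liminf\varepsilon>0$.

These results come from one estimate, valid on both sides of the threshold. Put $F_p=G_p\otimes x_{p-1}^\top$ and $\bar F_p=\sqrt{\rho_{p-1}}\,\bar G_p\otimes u_{p-1}^\top$, so that $H_p=\mathbb E[F_p^\top AF_p]$.

**Theorem 4.4.** In the setting of Section 2, for every $1\le p\le L$, both $\|G_p-\bar G_p\|_{\mathcal D}$ and $\|F_p-\bar F_p\|_{\mathcal D}$ have $L^2$ norm over the weights at most
$$C\big(p\,n^{-1/2}+\beta_p^{1/2}\varepsilon^{1/4}\big).$$

**Proof Sketch for Theorem 4.4.** Let $g_k,\bar g_k$ be corresponding rows of $G_k,\bar G_k$, written as columns. Replacing the gates one layer at a time gives the exact identity
$$g_p-\bar g_p=\sum_{k=p}^LT_{p,k}\,y_k,\qquad y_k=(D_k-\bar D_k)W_{k+1}^\top g_{k+1},\qquad T_{p,k}=\bar D_pW_{p+1}^\top\cdots\bar D_{k-1}W_k^\top. \tag{2}$$
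Here $T_{k,k}=I$, and $g_{L+1}$ is a standard basis vector of $\mathbb R^c$. The matrices $T_{p,k}$ do not depend on the noise.

**(1) Transport from the undecided neurons.** The vector $y_k$ is essentially supported on about $n/k$ neurons. A product of $k$ Gaussian matrices has controlled moments up to order $n/k$, which is just enough for a net on these coordinates. On them, $T_{p,k}$ has norm $O((p/k)^{3/2})$.

**(2) The error made in one layer.** We split $\mathbb E[y_ky_k^\top]$ into a diagonal matrix of size $1/n$ and a remainder. The Frobenius norm of the remainder involves only two inputs. It contains the *product* of two small quantities: the correlation of their gradients and the correlation of their centered gates. This product takes us from the scale $n^{-1/2}$ to $n^{-1}$.

**(3) Summation.** The $k$-th term of (2) is at most of order $(p/k)^{3/2}\big(n^{-1/2}+\beta_k^{1/2}(kn)^{-1/4}\big)$. Summing over $k$ gives the theorem.

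## 5 Centered Networks Lose Their Outliers at Logarithmic Depth

Normalization layers remove the mean of the activations. To isolate this effect, let $\Pi=I-\mathbf 1\mathbf 1^\top/n$ and change the hidden layers to
$$x_k=(1-1/\pi)^{-1/2}\,\Pi\,\sqrt2\,(z_k)_+ .$$
Take centered inputs: $|x_0|^2-1$ and $\langle x_0,x_0'\rangle$ have $L^q$ norm at most $C_qn^{-1/2}$ for independent $x_0,x_0'$. All other assumptions are unchanged. Let $S_p^\circ=W_{L+1}\Pi\cdots W_{p+1}\Pi$.

**Theorem 5.1.** The output Hessians of the centered network satisfy the following.

(a) If $2^L/n\to0$, then $\lambda_c(M_p)/\lambda_{c-1}(M_p)=o_P(1)$ for any hidden layer $p=p(n)$. The top $c-1$ eigenspace has overlap $1-o_P(1)$ with $S_p^{\circ\top}\mathbf 1^\perp$.

(b) If $\liminf2^L/n>0$ and $p$ is fixed, then for every $\eta>0$ there is $\delta>0$ with $\liminf\Pr\big(\lambda_{\lceil\delta n\rceil}(M_p)\ge\delta\lambda_1(M_p)\big)\ge1-\eta$.

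Here every neuron is undecided, and the role of $\beta_1$ is played by $2^{-L}$. Both architectures thus follow the same rule: the first output Hessian has outliers exactly when $n\beta_1\to\infty$.

## 6 Limitations and Conclusions

We located the depth at which a random ReLU network stops having Hessian outliers in every layer. Below that depth, the top eigenspace is given by a weight product with mean gates inserted.

Our theorems concern initialization. They do not contradict the high overlaps that Wu et al. measured for the product formula after training. We treat population Hessians with fixed $c$, and the inputs must contain high-dimensional noise.

Above the threshold, we show that the eigengap stays bounded, not that it tends to one. We prove this for each fixed layer, and leave open how far into the network the loss extends. It would be interesting to know whether training can restore outliers in a layer that starts without them.

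## References

- Z. Allen-Zhu, Y. Li, Z. Song. A convergence theory for deep learning via over-parameterization. ICML, 2019.
- Y. Arjevani. Eigenvalues of the Hessian in deep learning: the origin of symmetry and its breaking. arXiv:2610.09919, 2026.
- D. Balduzzi et al. The shattered gradients problem. ICML, 2017.
- G. Ben Arous, R. Gheissari, J. Huang, A. Jagannath. High-dimensional SGD aligns with emerging outlier eigenspaces. ICLR, 2024.
- E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. Comm. Math. Phys., 2014.
- S. Buchanan, D. Gilboa, J. Wright. Deep networks and the multiple manifold problem. ICLR, 2021.
- Y. Cho, L. Saul. Kernel methods for deep learning. NeurIPS, 2009.
- S. Deng, B. Liao, Z. Ouyang, T. Pang, Y. Yang. Depth, not data: an analysis of Hessian spectral bifurcation. arXiv:2602.00545, 2026.
- Z. Dong, Y. Zhang, J. Yao, R. Sun. Towards quantifying the Hessian structure of neural networks. arXiv:2505.02809, 2025.
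- Z. Fan, Z. Wang. Spectra of the conjugate kernel and neural tangent kernel for linear-width neural networks. NeurIPS, 2020.
- S. Fort, S. Ganguli. Emergent properties of the local geometry of neural loss landscapes. arXiv:1910.05929, 2019.
- B. Frey, G. Hinton. Variational learning in nonlinear Gaussian belief networks. Neural Computation, 1999.
- B. Hanin, M. Nica. Finite depth and width corrections to the neural tangent kernel. ICLR, 2020.
- S. Hayou, A. Doucet, J. Rousseau. On the impact of the activation function on deep neural networks training. ICML, 2019.
- T. Heskes. On "natural" learning and pruning in multilayered perceptrons. Neural Computation, 2000.
- S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
- R. Karakida, S. Akaho, S. Amari. Pathological spectra of the Fisher information metric and its variants in deep neural networks. arXiv:1910.05992, 2019.
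- J. Martens, R. Grosse. Optimizing neural networks with Kronecker-factored approximate curvature. ICML, 2015.
- V. Papyan. Measurements of three-level hierarchical structure in the outliers in the spectrum of deepnet Hessians. ICML, 2019.
- E. Rio. Moment inequalities for sums of dependent random variables under projective conditions. J. Theoret. Probab., 2009.
- L. Sagun et al. Empirical analysis of the Hessian of over-parametrized neural networks. arXiv:1706.04454, 2017.
- T. Wang, S. Buchanan, D. Gilboa, J. Wright. Deep networks provably classify data on curves. NeurIPS, 2021.
- Y. Wu, X. Zhu, C. Wu, A. Wang, R. Ge. Dissecting Hessian: understanding common structure of Hessian in neural networks. arXiv:2010.04261, 2020.
- G. Yang. Tensor programs II: neural tangent kernel for any architecture. arXiv:2006.14548, 2020.

## A Main Proof

### A.1 Preliminaries

#### A.1.1 Notations

The expectation $\mathsf E$ and the norms $\|\cdot\|_q$ are over the weights and the noise, with the centers fixed. We write $Y=\mathcal O(a)$ if $\|Y\|_q\le C_qa$ for every $q<\infty$. Constants may depend on $\alpha,\rho_0,c$ and the constants in (1). They do not depend on $n$, $L$, the layer or the centers. Such bounds can be added, multiplied and averaged over the data.

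An event is *negligible* if its probability is at most $C_qn^{-q}$ for every $q$. A variable that is $\mathcal O(n^C)$ can be changed on a negligible event without affecting any bound below. Since $L\le n^{1-\alpha}$, a variable that is $\mathcal O(\sqrt{L/n})$ is below any fixed positive constant outside a negligible event.

Let $\hat x_0=x_0/|x_0|$, and let $\hat x_k$ be the normalization of $(W_k\hat x_{k-1})_+$. A zero vector is normalized to a fixed nonnegative unit vector. We compute the gates from the $\hat x_k$. This differs from the network only on the negligible event that some $x_k$ is zero, where the per-example Hessians vanish. We set $A=0$ there, which leaves $M_p$ and $H_p$ unchanged.

#### A.1.2 Standard Estimates

**(T1)** If $\mathsf E[Y\mid X]=0$ and $q\ge2$, then $\|X+Y\|_q^2\le\|X\|_q^2+(q-1)\|Y\|_q^2$ (Rio, 2009). We use three consequences.

- A sum of martingale differences of sizes $\mathcal O(a_k)$ is $\mathcal O((\sum a_k^2)^{1/2})$.
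- An average of $n$ i.i.d. $\mathcal O(1)$ variables with mean in $[0,1]$ has $L^q$ norm at most $1+C_q/n$.
- A product of $l\le n$ independent mean-one factors, each $1+\mathcal O(n^{-1/2})$, is $1+\mathcal O(\sqrt{l/n})$.

**(T2)** A Gaussian polynomial of bounded degree has $L^q$ norm at most $C_q$ times its $L^2$ norm. Functions of two jointly Gaussian scalars with correlation $r$ have correlation at most $|r|$ in absolute value (Janson, 1997).

**Lemma A.1.** If $Z\sim\mathcal N(\mu,\Sigma)$ and $q\ge1$ is an integer, then $\||Z|^2\|_q\le|\mu|^2+\operatorname{tr}\Sigma+4q\|\Sigma\|$.

*Proof.* Put $a=|\mu|^2+\operatorname{tr}\Sigma$. The $j$-th cumulant of $|Z|^2$ is nonnegative and equals
$$2^{j-1}(j-1)!\,\big(\operatorname{tr}\Sigma^j+j\mu^\top\Sigma^{j-1}\mu\big)\le(j-1)!\,(4\|\Sigma\|)^{j-1}a .$$
The right side is the $j$-th cumulant of a Gamma variable whose $q$-th moment is $\prod_{i=0}^{q-1}(a+4i\|\Sigma\|)$. Moments are polynomials in the cumulants with nonnegative coefficients. ∎

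**Lemma A.2.** Let $r_0^*\in[-\rho_0,\rho_0]$ and $r_k^*=\kappa(r^*_{k-1})$. Uniformly in $r_0^*$ and $1\le p\le k$,
$$1-r_{k-1}^*\asymp k^{-2},\qquad\beta^*_{p,k}:=\prod_{j=p}^{k-1}\kappa'(r^*_{j-1})\asymp(p/k)^3 .$$

*Proof.* Since $\kappa$ and $\kappa'$ are increasing, it suffices to treat $r_0^*=\pm\rho_0$. Let $\theta_k=\arccos r_k^*$. As $\kappa(r)>r$ for $r<1$, we have $\theta_k\downarrow0$. Taylor expansion gives
$$\theta_{k+1}=\theta_k\big(1-\theta_k/(3\pi)+O(\theta_k^2)\big).$$
Hence $1/\theta_{k+1}-1/\theta_k\to1/(3\pi)$, so $\theta_k\asymp1/(k+1)$. Also $\kappa'(r^*_k)=(\theta_{k+1}/\theta_k)^3e^{O(\theta_k^2)}$. The product telescopes, and $\sum\theta_k^2<\infty$. ∎

### A.2 Detailed Proof

#### A.2.1 Forward Correlations

We follow three kinds of pairs through the network:

1. $(\hat x_k,\hat x_k')$, for independent inputs with the same center;
2. $(\hat x_k,\sqrt{\rho_k}u_k)$, for an input and its center;
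3. $(\sqrt{\rho_k}u_k,\sqrt{\rho_k}u_k')$, for two centers, possibly equal.

Let $r_k$ be the inner product of the pair. Put $r_0^*=\rho_0$ in the first two cases, and $r_0^*=\rho_0\langle u_0,u_0'\rangle$ in the third. Let $\hat\gamma_k$ be $1/n$ times the trace of the product of the two gate matrices in layer $k$, and let $\hat\beta_{p,k}=\prod_{j=p}^{k-1}\hat\gamma_j$.

**Lemma A.3.**

(a) For $0\le k\le L$, both $(1-r_k)/(1-r_k^*)$ and $|x_k|^2$ are $1+\mathcal O(\sqrt{(k+1)/n})$.

(b) For $1\le p\le k\le L+1$, we have $\hat\beta_{p,k}=\beta^*_{p,k}\big(1+\mathcal O(\sqrt{k/n})\big)$.

(c) For a pair of the first kind and $k\ge1$, the projection $P$ onto $\mathrm{span}(\hat x_k,\hat x_k')$ has $P_{ii}=\mathcal O(1/n)$.

*Proof.* (a) Condition on the inputs and the layers before $k$. The two new vectors are proportional to $(U_i)$ and $(V_i)$, where the pairs $(U_i,V_i)$ are i.i.d. Each entry is either $\sqrt2\,\zeta_+$ or $\psi_k(\zeta)/\sqrt{\rho_k}$ for a standard Gaussian $\zeta$, so $\mathsf EU^2=\mathsf EV^2=1$.

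Put $t=(1-r_{k-1})+(1-\rho_{k-1})$, which is at least of order $n^{-2}$. Up to the factors $\rho_k^{-1/2}=1+O(t)$, the variables $U,V$ are conditional expectations of $\sqrt2\,\zeta_+,\sqrt2\,\zeta'_+$ for standard Gaussians with correlation $r_{k-1}$. Hence $U-V=\mathcal O(\sqrt t)$ conditionally.

Write $\langle\cdot\rangle$ for the average over $i$, and set $\hat U=\langle U^2\rangle^{1/2}$, $\hat V=\langle V^2\rangle^{1/2}$. Outside a negligible event both are at least $1/2$, and
$$1-\cos\angle(U,V)=\frac{\langle(U-V)^2\rangle-(\hat U-\hat V)^2}{2\hat U\hat V}.$$
The three parts of this expression satisfy:

- $(\hat U-\hat V)^2\le\langle U^2-V^2\rangle^2=\mathcal O(t/n)$;
- $\frac12\langle(U-V)^2\rangle$ equals $1-\mathsf EUV=O(t)$ plus a centered $\mathcal O(t/\sqrt n)$ term;
- $(\hat U\hat V)^{-1}=1-\frac12\langle U^2+V^2-2\rangle+\mathcal O(1/n)$.

Multiplying out and restoring the factors $\sqrt{\rho_k}$, we get in all three cases
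$$r_k=\kappa(r_{k-1})+Y+\mathcal O(t/n),\qquad Y\text{ centered and }\mathcal O(t/\sqrt n).$$

The function $h(v)=1-\kappa(1-v)$ is increasing and concave, with $h(0)=0$. Therefore $|h(v)/h(v^*)-1|\le|v/v^*-1|$. Put $e_k=(1-r_k)/(1-r_k^*)-1$. By Lemma A.2, $t/(1-r_k^*)\le C(1+|e_{k-1}|)$. Now (T1) gives
$$\|e_k\|_q^2\le(1+C_q/n)\|e_{k-1}\|_q^2+C_q/n .$$
Since $e_0=\mathcal O(n^{-1/2})$ by (1), the first claim follows. Next, $|x_k|^2/|x_0|^2$ is a product of $k$ independent averages of the form $\langle2\zeta_+^2\rangle$. So (T1) gives the second claim.

(b) Given the earlier layers, $\hat\gamma_j$ is an average of bounded i.i.d. variables with mean $\kappa'(r_{j-1})$. For $r^*\in[-\rho_0,1)$ we have $|\kappa'(r)-\kappa'(r^*)|\le C|r-r^*|/\sqrt{1-r^*}$. With (a), this gives
$$\hat\gamma_j/\kappa'(r^*_{j-1})=1+\mathcal O((jn)^{-1/2})+Y_j,$$
where the $Y_j$ are $\mathcal O(n^{-1/2})$ martingale differences. Outside a negligible event, we take logarithms and sum to get $\log(\hat\beta_{p,k}/\beta_{p,k}^*)=\mathcal O(\sqrt{k/n})$. Outside a further negligible event this logarithm is at most $1$, and the claim follows. These events can be ignored, because $\hat\beta_{p,k}=\mathcal O(1)$ by (T1) and $1/\beta_{p,k}^*=O(n^3)$.

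(c) We have $P_{ii}=\sum_\pm(\hat x_{k,i}\pm\hat x'_{k,i})^2/|\hat x_k\pm\hat x_k'|^2$. For the plus sign, the numerator is $\mathcal O(1/n)$ and the denominator is at least $2$. For the minus sign,
$$\sqrt n\,(\hat x_{k,i}-\hat x'_{k,i})=U_i/\hat U-V_i/\hat V=\mathcal O(\sqrt{1-\rho_k}),$$
and by (a) the denominator is at least $1-\rho_k$ outside a negligible event. ∎

#### A.2.2 Backward Correlations

A *backward signal* starts from a standard basis vector $g_{L+1}\in\mathbb R^c$ and continues by
$$b_k=W_{k+1}^\top g_{k+1},\qquad g_k=D_kb_k .$$
In this subsection, the gates $D_k$ may be those of an input, the mean gates of a center, or identity matrices. Then $g_p$ is a row of $G_p$, $\bar G_p$ or $S_p$, respectively.

**Lemma A.4.** Let $v$ be a unit vector determined by the data and $W_1,\dots,W_k$. For $j\ge k$,
$$|D_jW_j\cdots D_{k+1}W_{k+1}v|=\mathcal O(1),\qquad\langle b_k,v\rangle=\mathcal O(n^{-1/2}).$$
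In particular, $|g_k|=\mathcal O(1)$.

*Proof.* Given the earlier layers, applying $D_jW_j$ multiplies the squared length by an average of $n$ i.i.d. variables $d_i^2\zeta_i^2$. Here $d_i$ is the gate and $\zeta_i$ is standard Gaussian. Negating row $i$ of $W_j$ preserves $\zeta_i^2$, and the values of $d_i^2$ before and after sum to at most $2$. So the mean is at most $1$, and the average has conditional $L^q$ norm at most $1+C_q/n$. This proves the first bound.

The number $\langle b_k,v\rangle$ is the inner product of the vector at $j=L$ with an independent row of $W_{L+1}$, which gives the second bound. For the last claim, sum over a basis of vectors $v$. ∎

**Conditioning.** Take two backward signals $g,g'$. Let $P_k$ project onto the span of the forward vectors $\hat x_k$ or $u_k$ that define their gates. There are at most two of these. Let $\mathcal F$ be generated by the data and all the matrices $W_{k+1}P_k$. The gates are $\mathcal F$-measurable.

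Each $P_k$ is determined by the data and the earlier matrices $W_{j+1}P_j$. Hence, given $\mathcal F$, the matrices $W_{k+1}P_k^\perp$ are independent, each distributed as a fresh weight matrix times $P_k^\perp$.

Let $\mathcal F_k$ be generated by $\mathcal F$ and $W_{k+2},\dots,W_{L+1}$, and put $K_k=\langle g_k,g_k'\rangle$. Given $\mathcal F_k$, the pair $(b_k,b_k')$ is Gaussian, with
$$\mu:=\mathsf E[b_k\mid\mathcal F_k]=P_kb_k,\qquad\operatorname{Cov}(b_k)=\frac{|g_{k+1}|^2}nP_k^\perp,\qquad\operatorname{Cov}(b_k,b_k')=\frac{K_{k+1}}nP_k^\perp, \tag{3}$$
and likewise for $b_k'$. This remains true if we also condition on $W_1,\dots,W_k$. By Lemma A.4, $|\mu|$ and $|\mu'|$ are $\mathcal O(n^{-1/2})$.

**Lemma A.5.**

(a) For independent inputs with the same center, $G_pG_p'^\top=\beta_pI+\mathcal O(\sqrt{p/n})$.

(b) Both $G_pG_p^\top$ and $S_pS_p^\top$ are $I+\mathcal O(\sqrt{L/n})$.

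(c) $\|\bar G_p\|_F^2=\mathcal O(\beta_p+p/n)$.

(d) If $\varepsilon\le1$, then for any two centers, $\bar G_p\bar G_p'^\top=\beta^*_{p,L+1}I+\mathcal O(\beta_p\sqrt\varepsilon)$.

(e) $\bar G_pS_p^\top=2^{-(L-p+1)/2}I+\mathcal O(n^{-1/2})$.

*Proof.* Define $\hat\gamma_k=\frac1n\operatorname{tr}(D_kD_k')$ and $\hat\beta_{p,k}$ as before. Apply (3) to $K_k=b_k^\top D_kD_k'b_k'$. Its conditional mean is $\hat\gamma_kK_{k+1}+\mathcal O(1/n)$. Its deviation $Y_k$ from that mean is a Gaussian polynomial of degree two. By its variance and (T2), it has conditional $L^q$ norm at most
$$C_qn^{-1/2}\big(|g_{k+1}|+|\mu|\big)\big(|g'_{k+1}|+|\mu'|\big). \tag{4}$$
In particular, $Y_k=\mathcal O(n^{-1/2})$. Unrolling the recursion gives
$$K_p=\hat\beta_{p,L+1}K_{L+1}+\sum_{k=p}^L\hat\beta_{p,k}\big(Y_k+\mathcal O(1/n)\big). \tag{5}$$
Here $K_{L+1}$ is $1$ for equal row indices and $0$ otherwise. Since $\hat\beta_{p,k}$ is $\mathcal F$-measurable, the terms $\hat\beta_{p,k}Y_k$ are martingale differences as $k$ decreases.

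For (a), use Lemma A.3(b) together with $\sum_{k\ge p}(p/k)^3\le Cp$ and $\beta_p\sqrt L\le C\sqrt p$. For (b), the $\hat\gamma_k$ are independent with mean $1$. For (e), they are independent with mean $2^{-1/2}$. In both cases, (T1) and (5) give the claim.

For (c), take $g=g'=\bar g$. By Lemma A.1, the $L^q$ norm of $|\bar g_k|^2$ given $\mathcal F_k$ is at most
$$2|\mu|^2+(\hat\gamma_k+8q/n)\,|\bar g_{k+1}|^2 .$$
Iterate this bound given $\mathcal F$. The $\hat\gamma_j$ are independent with means $\gamma_j\ge1/2$, so $\prod_{j=p}^{k-1}(\hat\gamma_j+8q/n)=\mathcal O((p/k)^3)$. Summing over $k$ proves (c).

For (d), the condition $\varepsilon\le1$ gives $k/n\le C\beta_k$. By (c) and (4), $Y_k=\mathcal O(\beta_k/\sqrt n)$. By Lemma A.3(b), the total error in (5) is then $\mathcal O(\beta_p\sqrt{L/n}+p/n)=\mathcal O(\beta_p\sqrt\varepsilon)$. ∎

#### A.2.3 Transport from the Undecided Neurons

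Fix a center. We weight the neurons of layer $k$ by
$$\Omega_k=\mathrm{diag}(\omega_i),\qquad\omega_i=\big(1+m_{k,i}^2/s_k^2\big)^{-2}.$$

**Lemma A.6.** For $1\le p\le k\le L$, we have $\|T_{p,k}\Omega_k^{1/2}\|=\mathcal O((p/k)^{3/2})$.

*Proof.* Let $\mathcal F$ and $\mathcal F_j$ refer to the mean pass alone, so that $\hat\gamma_j=\frac1n\operatorname{tr}\bar D_j^2$. The $m_j$ are independent standard Gaussian vectors. By the formula for $\psi_j$,
$$\frac{\bar D_jm_j}{\sqrt n}=a_ju_j+h_j,\qquad a_j=\frac{|\psi_j(m_j)|}{\sqrt{n\rho_{j-1}}},\qquad h_j=-\sqrt{2/n}\;s_j\,\varphi(m_j/s_j).$$

*Step 1: a good event.* The $a_j^2$ are independent with means $\rho_j/\rho_{j-1}$, whose products telescope. The variables $(1+m_{j,i}^2/s_j^2)^{-1}$ lie in $[0,1]$ and have mean $O(1/j)$, and $n/j\ge n^\alpha$. Apply (T1), Lemma A.3(b) and the Chernoff bound. Outside a negligible event in $\mathcal F$, for all $j\le k$,
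$$\prod_{l=j}^{k-1}a_l^2\asymp1,\qquad\hat\beta_{j,k}\asymp(j/k)^3,\qquad\sum_i\big(1+m_{j,i}^2/s_j^2\big)^{-1}\le Cn/j .$$
The last inequality implies
$$|h_j|^2\le Cj^{-3},\qquad\sum_i\omega_i\le Cn/k,\qquad\sum_i\omega_im_{k,i}^2\le Cn/k^3. \tag{6}$$
We may ignore the exceptional event, since $\|T_{p,k}\|_F=\mathcal O(\sqrt n)$ by Lemma A.4. From now on, all norms are conditional on $\mathcal F$, and $q=\lceil n/k\rceil$. The constants below do not depend on $q$.

*Step 2: one vector.* Fix an $\mathcal F$-measurable vector $v$. Put $v_j=T_{j,k}v$ and $\eta_j=\langle m_j,v_j\rangle/\sqrt n$. For $j<k$, given $\mathcal F_j$,
$$W_{j+1}^\top v_{j+1}=\eta_{j+1}u_j+Z,\qquad Z\sim\mathcal N\big(0,\,|v_{j+1}|^2(I-u_ju_j^\top)/n\big).$$
Therefore
$$v_j=\bar D_j(\eta_{j+1}u_j+Z),\qquad\eta_j=(a_j+\langle h_j,u_j\rangle)\,\eta_{j+1}+\langle h_j,Z\rangle .$$
Let $N_j=\||v_j|^2\|_q$ and $R_j=\|\eta_j^2\|_q$. Lemma A.1 gives
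$$N_j\le\Big(\hat\gamma_j+\frac{8q}n\Big)N_{j+1}+2R_{j+1},\qquad R_j\le(a_j+|h_j|)^2R_{j+1}+\frac{5q}n|h_j|^2N_{j+1}.$$
Normalize by $\tilde N_j=N_j/\hat\beta_{j,k}$ and $\tilde R_j=k^3R_j/\prod_{l=j}^{k-1}a_l^2$. Using Step 1 and $q/n\le2/k$,
$$\tilde N_j\le\Big(1+\frac Ck\Big)\tilde N_{j+1}+\frac C{j^3}\tilde R_{j+1},\qquad\tilde R_j\le\Big(1+\frac C{j^{3/2}}\Big)\tilde R_{j+1}+\frac Ck\tilde N_{j+1}.$$
So each step multiplies $\tilde N+\tilde R$ by at most $1+C/k+Cj^{-3/2}$. The product of these factors over $j<k$ is bounded. Hence
$$\big\||T_{p,k}v|^2\big\|_q\le C(p/k)^3\Big(|v|^2+\frac{k^3}n\langle m_k,v\rangle^2\Big). \tag{7}$$

*Step 3: a net.* Sort the neurons by decreasing $\omega_i$, and cut the list into consecutive groups $J$ of size $q$ (the last may be smaller). Let $Q_J$ be the coordinate projection onto a group. The unit sphere of $\mathbb R^J$ has a $\frac12$-net with at most $5^q$ points. The $L^q$ norm of a maximum over this net is at most $5$ times the largest individual $L^q$ norm. Applying (7) to $v=\Omega_k^{1/2}w$, for $w$ in the net, gives
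$$\big\|\,\|T_{p,k}\Omega_k^{1/2}Q_J\|^2\big\|_q\le C(p/k)^3\Big(\max_{i\in J}\omega_i+\frac{k^3}n\sum_{i\in J}\omega_im_{k,i}^2\Big).$$
Now $\|T_{p,k}\Omega_k^{1/2}\|^2\le\sum_J\|T_{p,k}\Omega_k^{1/2}Q_J\|^2$. Because the list is sorted, $\sum_J\max_{i\in J}\omega_i\le1+\sum_i\omega_i/q$. By (6), the total is at most $C(p/k)^3$. Since $q\ge n^\alpha\to\infty$, this bounds every fixed moment. ∎

#### A.2.4 The Error Made in One Layer

The center is still fixed, so $\mathbb E$ averages over the noise only.

**Lemma A.7.** The vector $y_k$ of (2) satisfies
$$\Big\|\,\|\Omega_k^{-1/2}y_k\|_{\mathcal D}^2\Big\|_2\le C\Big(\frac1n+\frac{\beta_k}{\sqrt{kn}}\Big).$$

*Proof.* Put $\Delta=\Omega_k^{-1/2}(D_k-\bar D_k)$, $b=b_k$ and $\sigma^2=|g_{k+1}|^2/n$. Primes refer to an independent input with the same center. We must bound the norm of
$$\mathbb E[\Delta bb^\top\Delta]=\mathbb E[\sigma^2\Delta^2]+R,\qquad R=\mathbb E[\Delta(bb^\top-\sigma^2I)\Delta].$$
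Write $\rho=\rho_{k-1}$, $t=1-\rho$, $\delta=\sqrt{k/n}$ and $v_i=m_{k,i}/s_k$. Let $d_i,\bar d_i$ be the diagonal entries of $D_k,\bar D_k$.

*Step 1: the diagonal term.* Let $\tilde x=(\hat x_{k-1}-\sqrt\rho\,u_{k-1})/\sqrt t$ and $\chi=\sqrt n\,W_k\tilde x$. Lemma A.3(a) gives $|\tilde x|=\mathcal O(1)$ and $\langle\tilde x,\tilde x'\rangle=\mathcal O(\delta)$. Neuron $i$ fires exactly when $v_i+\chi_i>0$, so
$$|d_i-\bar d_i|\le\sqrt2\,\big(\mathbb 1[|\chi_i|\ge|v_i|]+\Phi(-|v_i|)\big).$$
It follows that $\Delta_{ii}^4\le C(1+\chi_i^8)$.

Given the earlier layers, $\mathbb E\chi_i^8$ is a polynomial of degree $8$ in row $i$ of $W_k$. Its mean is $105\,\mathbb E|\tilde x|^8=\mathcal O(1)$, the same for all $i$. By (T2), its variance is at most
$$C\,\mathbb E\big[|\tilde x|^7|\tilde x'|^7|\langle\tilde x,\tilde x'\rangle|\big]=\mathcal O(\delta).$$
By (T2) again, it deviates from its mean by $\mathcal O(n^{-\alpha/4})$. Using moments of order at least $4/\alpha$, we get $\max_i\mathbb E\chi_i^8=\mathcal O(1)$. Cauchy–Schwarz and Lemma A.4 now give $\|\mathbb E[\sigma^2\Delta^2]\|=\mathcal O(1/n)$.

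*Step 2: correlation of the centered gates.* Let $\Lambda=\Delta\Delta'$. We claim that
$$\Lambda_{ii}=\mathcal O(1),\qquad\operatorname{tr}\Lambda=\mathcal O(\sqrt{n/k}),\qquad\operatorname{tr}\Lambda^2=\mathcal O(n/k). \tag{8}$$
Condition on the two inputs and the layers before $k$. The $\Lambda_{ii}$ are then i.i.d. Put $a=\langle\hat x_{k-1},u_{k-1}\rangle$. Splitting each preactivation into its part along $m_{k,i}$ and an independent part, we can write
$$d_i=\sqrt2\,\mathbb 1[\zeta_i>-\nu v_i],\qquad d_i'=\sqrt2\,\mathbb 1[\zeta_i'>-\nu'v_i],\qquad\bar d_i=\sqrt2\,\Phi(v_i).$$
Here $\zeta_i,\zeta_i'$ are standard Gaussians, independent of $v_i$, with correlation $r$, and
$$\nu=\frac{s_ka}{\sqrt{1-a^2}},\qquad r=\frac{\langle\hat x_{k-1},\hat x'_{k-1}\rangle-aa'}{\sqrt{(1-a^2)(1-a'^2)}} .$$
By Lemma A.3(a), $a=\sqrt\rho+\mathcal O(t\delta)$ and $\langle\hat x_{k-1},\hat x_{k-1}'\rangle=\rho+\mathcal O(t\delta)$. So, outside a negligible event, $\nu-1$, $\nu'-1$ and $r$ are $\mathcal O(\delta)$ and have absolute value at most $1/2$.

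Given also $v_i=v$, the mean of $(d_i-\bar d_i)(d_i'-\bar d_i)$ is
$$2\big(\Phi(\nu v)-\Phi(v)\big)\big(\Phi(\nu'v)-\Phi(v)\big)+2\int_0^r\varphi_w(\nu v,\nu'v)\,dw,$$
where $\varphi_w$ is the standard bivariate normal density with correlation $w$. In absolute value, this is at most $C(|\nu-1|+|r|)e^{-v^2/C}$. Similarly, the conditional $q$-th moment of $|d_i-\bar d_i|$ is at most $C_qe^{-v^2/C}$.

The density of $v_i$ is at most $s_k\le C/k$, and $1/\omega_i$ is a polynomial in $v_i$. Integrating over $v_i$, the conditional mean of $\Lambda_{ii}$ is $\mathcal O(\delta/k)$, and its conditional $q$-th absolute moment is at most $C_q/k$. Rosenthal's inequality gives (8), because $n\delta/k=\sqrt{n/k}$.

*Step 3: the remainder.* We have $\|R\|_F^2=\mathbb E\,\Theta$, averaged over both inputs, where
$$\Theta=\operatorname{tr}\big[(bb^\top-\sigma^2I)\Lambda(b'b'^\top-\sigma'^2I)\Lambda\big].$$
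Condition on $\mathcal F_k$ for the two inputs, and on $W_1,\dots,W_k$. This fixes $\Lambda,\sigma,\sigma'$, and (3) applies. Put $P=P_k$, $\Gamma=K_{k+1}P^\perp/n$ and $Q=\mu\mu^\top-\sigma^2P$, and define $Q'$ likewise. By Wick's formula, the conditional mean of $\Theta$ is
$$\operatorname{tr}(Q\Lambda Q'\Lambda)+(\operatorname{tr}\Lambda\Gamma)^2+\operatorname{tr}(\Lambda\Gamma\Lambda\Gamma)+2(\mu^\top\Lambda\mu')\operatorname{tr}(\Lambda\Gamma)+2\mu^\top\Lambda\Gamma\Lambda\mu' .$$

By (8) and Lemma A.3(c), $\|\Lambda P\|_F^2=\sum_i\Lambda_{ii}^2P_{ii}=\mathcal O(1)$. Moreover $\mu=P\mu$, $Q=PQP$, and $|\mu|^2$, $\|Q\|_F$, $\|\Gamma\|$ are all $\mathcal O(1/n)$. So the first and last terms are $\mathcal O(n^{-2})$. Likewise $\mu^\top\Lambda\mu'=\mathcal O(1/n)$ and $\operatorname{tr}(\Lambda P)=\mathcal O(1)$. Altogether,
$$\mathsf E\|R\|_F^2\le\frac C{n^2}\,\mathsf E\Big[K_{k+1}^2\big((\operatorname{tr}\Lambda)^2+\operatorname{tr}\Lambda^2\big)\Big]+\frac C{n^2}. \tag{9}$$
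Lemma A.5(a) gives $K_{k+1}^2=\mathcal O(\beta_k^2+k/n)$, and for $k=L$ this is trivial. With (8), the right side of (9) is at most $C\big(\beta_k^2/(kn)+n^{-2}\big)$. Together with Step 1, this proves the lemma. ∎

#### A.2.5 Proof of Theorem 4.4

The squared seminorm for a mixture is at most the average of the squared seminorms for its components. So it suffices to treat one center.

Identity (2) follows by iterating
$$g_k-\bar g_k=\bar D_kW_{k+1}^\top(g_{k+1}-\bar g_{k+1})+y_k .$$
Since $T_{p,k}$ and $\Omega_k$ do not depend on the noise,
$$\|g_p-\bar g_p\|_{\mathcal D}\le\sum_{k=p}^L\|T_{p,k}\Omega_k^{1/2}\|\;\|\Omega_k^{-1/2}y_k\|_{\mathcal D}.$$
By Hölder's inequality and Lemmas A.6 and A.7, the $L^2$ norm of the right side is at most
$$C\sum_{k=p}^L\Big(\frac pk\Big)^{3/2}\Big(n^{-1/2}+\Big(\frac kL\Big)^{3/2}(kn)^{-1/4}\Big)\le C\Big(\frac p{\sqrt n}+\Big(\frac pL\Big)^{3/2}\frac{L^{3/4}}{n^{1/4}}\Big).$$
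Summing over the $c$ rows proves the bound for $G_p$.

Next, let $e=x_{p-1}-\sqrt{\rho_{p-1}}\,u_{p-1}$. Then
$$\|F_p-\bar F_p\|_{\mathcal D}\le\|G_p-\bar G_p\|_{\mathcal D}+\|G_p\otimes e^\top\|_{\mathcal D}.$$
Lemma A.3(a) gives $\langle e,e'\rangle=\mathcal O(\sqrt{p/n})$. Bounding the spectral norm by the Frobenius norm and using Lemma A.5(a), each row satisfies
$$\|g_p\otimes e\|_{\mathcal D}^2\le\big(\mathbb E[K_p^2\langle e,e'\rangle^2]\big)^{1/2}=\mathcal O\big(\beta_p\sqrt{p/n}+p/n\big). \tag{10}$$
Since $p/n\le\varepsilon$, this is within the claimed bound. ∎

#### A.2.6 Proof of Theorem 4.1

We begin with two observations.

*The logit Hessian.* We have $0\preceq A\preceq I$ and $A\mathbf 1=0$. Outside a negligible event, every unit vector $v\perp\mathbf 1$ satisfies
$$v^\top Av=\sum_i\pi_{f,i}\big(v_i-\langle\pi_f,v\rangle\big)^2\ge\min_i\pi_{f,i}\ge e^{-2|f|}/c .$$
Since $|f|=\mathcal O(1)$, Jensen's inequality shows that $\bar A=\mathbb EA$ has $\lambda_{c-1}(\bar A)\asymp_P1$.

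*Lower bounds pass from $M_p$ to $H_p$.* For $p\ge2$, take $v_*=\mathbf 1/\sqrt n$. Then $\langle x_{p-1},v_*\rangle\to\pi^{-1/2}$ in probability. For $p=1$, take the common direction. Put $A^\sharp=A\,\mathbb 1[\langle x_{p-1},v_*\rangle\ge c_0]$ for a small constant $c_0>0$. Restricting $H_p$ to $\mathbb R^n\otimes v_*$ gives
$$\lambda_j(H_p)\ge c_0^2\,\lambda_j\big(\mathbb E[G_p^\top A^\sharp G_p]\big),\qquad\mathbb EA^\sharp=\bar A+o_P(1).$$
The lower bounds below use only $0\preceq A\preceq I$ and the lower bound for $\bar A$ on $\mathbf 1^\perp$. They therefore apply to $A^\sharp$, and hence to $H_p$.

**(a)** When $\varepsilon\le1$, the bound in Theorem 4.4 is $O(\beta_p^{1/2}\varepsilon^{1/4})$. Let $\bar B$ be $\mathbb E[\bar G_p^\top A\bar G_p]$ or $\mathbb E[\bar F_p^\top A\bar F_p]$, according to $B$. Then
$$B\preceq2\bar B+O_P(\beta_p\sqrt\varepsilon)\,I .$$
By Lemma A.5(c), $\lambda_j(\bar B)\le\operatorname{tr}\bar B/j=O_P(\beta_p)/j$. With $K$ centers, $\bar B$ has rank at most $K(c-1)$. It remains to bound $\lambda_{c-1}(M_p)$ from below.

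For a unit vector $v\perp\mathbf 1$, let $w=(\mathbb E\bar G_p)^\top v$. Then $|w|^2=O_P(\beta_p)$. By Lemmas A.5(d) and A.2, for each center,
$$\bar G_pw=\phi(u_0)\,v+E(u_0)\,v,\qquad\phi(u_0)\ge\beta_p/C,\qquad\mathbb E\|E(u_0)\|^2=O_P(\beta_p^2\varepsilon).$$
By the triangle inequality, uniformly in $v$,
$$(w^\top M_pw)^{1/2}\ge\frac{\beta_p}C\lambda_{c-1}(\bar A)^{1/2}-\big(\mathbb E\|E(u_0)\|^2\big)^{1/2}-\|G_p-\bar G_p\|_{\mathcal D}\,|w| .$$
The last two terms are $o_P(\beta_p)$. So, with probability tending to one, the vectors $w$ span a space of dimension $c-1$. On that space, the Rayleigh quotient of $M_p$ is at least $\beta_p/O_P(1)$. This proves (a).

**(b)** Now $p$ is fixed and $\varepsilon$ is bounded below. Then $\beta_p=O(1/n)$ and $\beta_p^{1/2}\varepsilon^{1/4}=O(n^{-1/2}\varepsilon^{-1/4})$. Theorem 4.4 and Lemma A.5(c) give $\|M_p\|,\|H_p\|=O_P(1/n)$. On the other hand, Lemma A.5(b) gives
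$$\operatorname{tr}M_p=\mathbb E\operatorname{tr}(AG_pG_p^\top)=\operatorname{tr}\bar A+o_P(1)\asymp_P1 .$$
Given $\eta$, choose $a,b>0$ so that, for large $n$, the trace is at least $a$ and both norms are at most $b/n$ with probability at least $1-\eta$.

The eigenvalues of $M_p$ below $a/(2n)$ contribute at most $a/2$ to the trace. So at least $an/(2b)$ eigenvalues are at least $a/(2n)$. This proves (b) for $M_p$, and the second observation gives it for $H_p$. ∎

#### A.2.7 Proof of Theorem 4.2 and Proposition 4.3

Since $0\preceq A\preceq I$, any two matrix functions of the same shape satisfy
$$\big\|\mathbb E[F^\top AF]-\mathbb E[\tilde F^\top A\tilde F]\big\|\le\|F-\tilde F\|_{\mathcal D}\big(\|F\|_{\mathcal D}+\|\tilde F\|_{\mathcal D}\big). \tag{11}$$
With one center, put $\bar M=\bar G_p^\top\bar A\bar G_p$ and $\bar X=\rho_{p-1}u_{p-1}u_{p-1}^\top$. Theorem 4.4 and (11) give
$$\|M_p-\bar M\|+\|H_p-\bar M\otimes\bar X\|=O_P(\beta_p\varepsilon^{1/4}).$$

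By Lemma A.5(d), $\bar G_p\bar G_p^\top=\beta_p(I+o_P(1))$. So $\bar M$ has range $\bar G_p^\top\mathbf 1^\perp$, and its $c-1$ nonzero eigenvalues are $\asymp_P\beta_p$. The Davis–Kahan theorem gives the eigenspaces in (a). The eigengap is Theorem 4.1(a) with $K=1$.

For (b), we have $\|e\|_{\mathcal D}^2\le(\mathbb E\langle e,e'\rangle^2)^{1/2}=\mathcal O(\sqrt{p/n})$. Hence $\|X_p-\bar X\|=O_P(\varepsilon^{1/4})$, and (b) follows from the estimate above.

For (c), let the columns of $V$ be an orthonormal basis of $\mathbf 1^\perp$. By Lemma A.5(b) and (d), the columns of $S_p^\top V$ and of $\beta_p^{-1/2}\bar G_p^\top V$ are orthonormal up to $o_P(1)$. By Lemma A.5(e) and $n\beta_p\to\infty$, the matrix of their inner products is
$$\beta_p^{-1/2}\,2^{-(L-p+1)/2}\,I+o_P(1).$$
The square of this coefficient is $\prod_{k=p}^L(2\gamma_k)^{-1}$. Together with (a), this proves (c). ∎

For Proposition 4.3, rectified Gaussian inputs satisfy $\langle e,e'\rangle=\mathcal O(d^{-1/2})$ at $p=1$. Above the threshold, $K_1=\mathcal O(n^{-1/2})$. The first inequality in (10) therefore gives
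$$\|G_1\otimes e^\top\|_{\mathcal D}^2=\mathcal O\big((nd)^{-1/2}\big)=o_P(1/n).$$
Also $\|G_1\|_{\mathcal D}^2=O_P(1/n)$. By (11), $\|H_1-M_1\otimes\bar X\|=o_P(1/n)$. Finally, $\|X_1-\bar X\|\to0$, and $\|M_1\|,\|H_1\|\asymp_P1/n$ by Theorem 4.1(b). ∎

#### A.2.8 Proof of Theorem 5.1

We drop a positive scalar from the Jacobian, so the backward recursion is $b_k=\Pi W_{k+1}^\top g_{k+1}$, $g_k=D_kb_k$. Take
$$\bar D_k=I/\sqrt2,\qquad\Omega_k=I,\qquad\beta_p=2^{-(L-p+1)},\qquad\bar G_p=\beta_p^{1/2}S_p^\circ .$$
Identity (2) holds with $\Pi W_j^\top$ in place of $W_j^\top$. We redo the estimates in order.

*Forward correlations.* The cosine $r_k$ between two inputs at layer $k$ is now the sample correlation of $n$ i.i.d. pairs $(\zeta_+,\zeta'_+)$. It is a smooth function of five empirical averages near their means. By Taylor's formula, it equals the population correlation, plus a centered $\mathcal O(n^{-1/2})$ term, plus $\mathcal O(1/n)$. By (T2), the population correlation is at most $|r_{k-1}|$ in absolute value. So (T1) gives $r_k=\mathcal O(\sqrt{(k+1)/n})$.

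Each layer multiplies $|x_k|^2$ by an independent factor with mean $1-1/n$ and fluctuation $\mathcal O(n^{-1/2})$. Hence $|f|=\mathcal O(1)$.

*Backward correlations.* Lemma A.4 holds because $\Pi$ is a contraction. Add $\mathbf 1$ to the range of $P_k$. Then (3), (4), (5) and Lemma A.5(b) hold as before, with $S_p^\circ$ in place of $S_p$.

For independent inputs, $\hat\gamma_j=\frac12+\mathcal O(n^{-\alpha/2})$. Outside a negligible event, all $\hat\gamma_j$ are at most $\frac12(1+n^{-\alpha/4})$. Therefore $\hat\beta_{p,k}=\mathcal O(2^{-(k-p)}+n^{-2})$, and (5) gives $K_p=\mathcal O(\beta_p+n^{-1/2})$.

*Transport.* Put $l=k-p$ and $q=\lceil n/(l+1)\rceil$. For a fixed unit vector $v$, Lemma A.1 gives
$$\big\||T_{p,k}v|^2\big\|_q\le2^{-l}(1+4q/n)^l\le C2^{-l}.$$
The net argument of Lemma A.6, with at most $l+1$ groups, gives $\|T_{p,k}\|^2=\mathcal O((l+1)2^{-l})$.

*The error in one layer.* Here $\Delta^2=I/2$, so the diagonal term is $\mathcal O(1/n)$. The entries of $\Lambda$ are $\pm\frac12$, with conditional mean $\kappa'(r_{k-1})-\frac12=\mathcal O(\sqrt{k/n})$. Thus $\operatorname{tr}\Lambda=\mathcal O(\sqrt{kn})$, $\operatorname{tr}\Lambda^2\le n$ and $\|\Lambda P\|_F\le1$. Inequality (9) applies and gives
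$$\big\|\,\|y_k\|_{\mathcal D}^2\big\|_2\le C\sqrt k\,\big(n^{-1}+\beta_kn^{-1/2}\big).$$

*Conclusion.* Summing (2) yields
$$\|G_p-\bar G_p\|_{\mathcal D}=O_P\big(p^{1/4}n^{-1/2}+L^{7/4}\beta_p^{1/2}n^{-1/4}\big).$$

If $2^L/n\to0$, this is $o_P(\beta_p^{1/2})$ for any $p=p(n)$. By (11), $M_p=\beta_pS_p^{\circ\top}\bar AS_p^\circ+o_P(\beta_p)$. Weyl's inequality and the Davis–Kahan theorem give (a).

If $\liminf2^L/n>0$ and $p$ is fixed, the bound is $O_P(n^{-1/2})$, because $L^{7/4}2^{-L/2}\le C2^{-L/4}$. Then $\|M_p\|=O_P(1/n)$, while $\operatorname{tr}M_p\asymp_P1$. Counting eigenvalues as in Theorem 4.1(b) gives (b). ∎
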